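\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhs}{d_{\mathrm{H}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{Short Proofs for Learning Geometric Concepts with Nasty Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
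We revisit the learnability of geometric concepts when an adversary may replace an
$\eps$-fraction of the labeled examples. Diakonikolas, Kane and Stewart showed that
low-degree Chow parameters can be estimated efficiently in this model. They deduced
learning algorithms with dimension-independent error for polynomial threshold functions,
for arbitrary Gaussian halfspaces (with error $O(\eps)$), and for intersections of halfspaces.
We give short proofs of all of these theorems, with the same or better bounds.

All outlier removal is done by one convex program, whose analysis is one-dimensional.
For halfspaces, we show that a Perceptron that follows the robust mean of its false negatives
reaches error $O(\eps)$. It uses no rejection sampling and treats all thresholds alike.
For intersections of $k$ halfspaces, we derive the robust inverse independence theorem from
the Gaussian Poincar\'e inequality on convex sets and Cauchy--Schwarz. This also improves
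the error from $\tilde O(k^{4/11}\eps^{1/11})$ to $\tilde O(k\eps^{1/3})$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A few corrupted examples can move an empirical average in $\R^n$ by an amount that grows
with $n$, even if each of them looks typical. Diakonikolas, Kane and Stewart~\cite{DKS18}
proved that several geometric classes can nevertheless be learned in polynomial time, with an
error that does not depend on $n$. The classes are low-degree polynomial threshold functions
(PTFs), linear threshold functions (LTFs), and intersections of LTFs.

Their core theorem estimates low-degree Chow parameters by iterative filtering.
Each class then needs a substantial argument of its own. A PTF is reconstructed from its Chow
parameters by a boosting procedure. An LTF is refined by rejection sampling at shrinking scales,
with a second algorithm for large thresholds. Intersections rest on a quantitative analysis of the
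slack in the Pr\'ekopa--Leindler inequality. This suggests the following question:
\begin{quote}
\emph{How little is needed to obtain the same guarantees?}
\end{quote}

\paragraph{Overview of Our Results.}
We prove the five theorems stated in the introduction of~\cite{DKS18}, in their detailed
quantitative forms. No statement from that paper, or from the robust statistics literature,
is used. Beyond textbook material, we rely only on the three classical facts in
Section~\ref{ssec:prelims}.

\subsection{Noise Model}

We work with nasty noise~\cite{BEK02}. A \emph{clean sample} consists of $N$ independent
examples $(x,f(x))$ with $x\sim D$. An adversary who knows everything about $f$, $D$, the
algorithm and the clean sample replaces at most $\eps N$ examples by arbitrary ones.
The learner receives $\eps$ and the resulting multiset, which is called \emph{$\eps$-corrupted}.
The \emph{error} of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$.
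We assume $\eps\le 1/4$, since our bounds are trivial otherwise.

\subsection{Previous Work}

The filter of~\cite{DKS18} builds on~\cite{KLS09,DKK16}; see~\cite{DK23,KSTV25} for later
treatments. Sections~\ref{sec:chow} and~\ref{sec:ptf} below are an economical arrangement of known
ideas. Reweighting by a convex program appears in~\cite{ABL17,DKK16}, and~\cite{ABL17} follows it
with hinge-loss minimization. Comparing distributions only on halfspaces is a device
used in~\cite{ZJS22}. It is a standard observation that the clean points use up almost all of the second
moment, leaving little for outliers (see~\cite{DK23} or~\cite[Section~1.3]{DIM26}).

For arbitrary LTFs with \emph{label} noise, error $O(\eps)$ was later obtained by online gradient
descent~\cite{DKTZ22}, and for log-concave marginals in~\cite{Zhe26} (see also~\cite{DKM26}).
The algorithm of~\cite{Zhe26} begins by robustly estimating the moments of the minority class.
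On the hypercube, \cite{DIM26} uses second moments of misclassified examples to reach error
$\tilde O(\eps)$ with nasty noise. The closest relatives of our algorithm are the Perceptron with
outlier removal and averaged updates of~\cite{BFKV98}, the localized Perceptron of~\cite{YZ17},
and gradient descent with robustly estimated gradients~\cite{PSBR20}.

For intersections, we keep the dimension reduction of~\cite{Vem10,DKS18} and replace the proof
that it works. De~Philippis and Figalli~\cite{DF17} and Courtade and Fathi~\cite{CF20} showed that a
uniformly log-concave measure with a nearly extremal Poincar\'e constant is close, in Wasserstein
distance, to one with a Gaussian factor. We borrow from~\cite{CF20} the idea that a near-extremizer
yields an approximate integration by parts formula. Controlling Hermite tails by noise sensitivity
is as in~\cite{KOS08}, and the degree-$2$ coefficient that we use is the convex influence of~\cite{DNS22}.

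Some later results go beyond~\cite{DKS18}, and we do not reprove them. These include error
$O_{d,c}(\eps^{1-c})$ for Gaussian PTFs~\cite{DKK24}, and nearly linear error for intersections
with label noise, in time exponential in $\poly(k/\eps)$~\cite{DIKZ25}.
To our knowledge, the analysis in Section~\ref{sec:ltf} and the proof in Section~\ref{ssec:structure} are new.

\subsection{Preliminaries}\label{ssec:prelims}

We write $|x|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\|p\|_q=\E_D[|p|^q]^{1/q}$.
A polynomial is \emph{normalized} if $\|p\|_2=1$. A degree-$d$ PTF is the sign of a polynomial of
degree at most $d$, and an LTF is a degree-$1$ PTF. The \emph{degree-$d$ Chow parameters} of $f$ are
the values of the functional $p\mapsto\E_D[fp]$ on the monomials of degree at most $d$.
Halfspaces may be open, closed, empty, or the whole space. The standard Gaussian measure is $\gamma$,
and $G\sim\gamma$. The letter $C$ denotes a large absolute constant.
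Convex programs are solved by the ellipsoid method, and we suppress issues of numerical precision.

\begin{fact}[VC inequality; see~\cite{DL01}]\label{fact:vc}
For a family of sets of VC dimension at most $h$, where $h\ge1$, with probability $99/100$ the
empirical distribution of $N\ge Ch/\rho^2$ independent samples gives every set in the family its true
probability up to $\pm\rho$. Intersections of $k$ halfspaces in $\R^n$ have VC dimension $O(nk\log 2k)$.
\end{fact}

\begin{fact}[{\cite[Theorems 7 and 8]{CW01}}, {\cite[Chapters 9 and 11]{OD14}}]\label{fact:poly}
Let $p$ be a normalized polynomial of degree at most $d$.
\begin{enumerate}[label=(\roman*),nosep]
\item For $q\ge2$ we have $\|p\|_q\le(Cq)^{\kappa d}$. Here $\kappa=1/2$ if $D$ is Gaussian or uniform
on $\{\pm1\}^n$, and $\kappa=1$ if $D$ is log-concave.
\item If $D$ is log-concave, then $\Pr_D[|p|\le s]\le Cds^{1/d}$ for all $s>0$.
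\end{enumerate}
\end{fact}

\begin{fact}[Poincar\'e inequality on convex sets~\cite{BL76}]\label{fact:bl}
If $K\subseteq\R^n$ is convex, $\gamma(K)>0$, and $\phi$ is a polynomial, then
$\var[\phi(G)\mid G\in K]\le\E[|\nabla\phi(G)|^2\mid G\in K]$.
\end{fact}

We also use the following elementary estimate.

\begin{lemma}\label{lem:angle}
For unit vectors $u,v$ and any $\theta$, the halfspaces $\{u\cdot x\ge\theta\}$ and
$\{v\cdot x\ge\theta\}$ differ on a set of Gaussian measure at most $|u-v|$.
\end{lemma}
\begin{proof}
We may assume $|u-v|\le1$, so that $|u+v|\ge1$. Then $X=(u+v)\cdot G$ has density at most $1/2$ and is
independent of $Y=(u-v)\cdot G$. Disagreement forces $|X-2\theta|\le|Y|$, which has probability at most
$\E|Y|\le|u-v|$.
\end{proof}

\subsection{Our Results}

The next five statements correspond, in order, to Theorems 1.1--1.5 of~\cite{DKS18}.
Each algorithm reads a single $\eps$-corrupted sample and succeeds with probability $9/10$.
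The only source of failure is Fact~\ref{fact:vc}, so a factor $O(\log(1/\zeta))$ more samples
reduces the failure probability to $\zeta$.

\begin{theorem}[Low-Degree Chow Parameters]\label{thm:chow}
Let $D$ be $\gamma$, the uniform distribution on $\{\pm1\}^n$, or a log-concave distribution whose moments
up to degree $2d$ are known. Let $f:\R^n\to[-1,1]$. In time $\poly(n^d,1/\eps)$ one can compute a linear
functional $L$ with $|L(p)-\E_D[fp]|\le\eps\cdot O(\log(1/\eps))^{\kappa d}$ for all normalized $p$ of
degree at most $d$.
\end{theorem}

\begin{theorem}[Low-Degree PTFs]\label{thm:ptf}
Under $\gamma$, or any log-concave distribution whose moments up to degree $2d$ are known, degree-$d$ PTFs
can be properly learned to error $O(d\,\eps^{1/(d+1)}\log(1/\eps))$ in time $\poly(n^d,1/\eps)$.
\end{theorem}

Both algorithms use $\tilde O(n^{3d}/\eps^2)$ samples. As in~\cite{DKS18}, these sample and time
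bounds suppress factors $O(\log(1/\eps))^{O(d)}$.

\begin{theorem}[Arbitrary LTFs]\label{thm:ltf}
Under $\gamma$, LTFs can be properly learned to error $O(\eps)$ with $\poly(n,1/\eps)$ samples and time.
\end{theorem}

\begin{theorem}[Intersections of LTFs]\label{thm:int}
Under $\gamma$, intersections of $k$ halfspaces can be properly learned to error
$O(k(\eps\log(1/\eps))^{1/3})$, with $\poly(n,k,1/\eps)$ samples and in time
$\poly(n,k,1/\eps)+(k/\eps)^{O(k^2)}$.
\end{theorem}

\begin{theorem}[Robust Inverse Independence]\label{thm:structure}
Let $f:\R^n\to\{0,1\}$ indicate an intersection of $k$ halfspaces and let $|v|=1$. Assume
$|\E[f(G)p(v\cdot G)]|\le\delta$ for every normalized, mean-zero $p$ of degree at most $2$.
If $G'$ is $G$ with its $v$-component resampled, then $\E|f(G)-f(G')|=O((k^2\delta)^{1/3})$.
\end{theorem}

Since $\min\{1,t^{1/3}\}\le t^{1/11}$, the last two theorems imply the bounds
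$O((k^4\eps\log^3(k/\eps))^{1/11})$ and $O((k^4\delta\log^2(k/\delta))^{1/11})$
of~\cite[Theorem 5.1 and Proposition 5.2]{DKS18}.

\subsection{Our Techniques}

\paragraph{Chow Parameters and PTFs.}
We reweight the sample so as to minimize its largest directional second moment. Each
one-dimensional projection then has nearly the right distribution function, and has no room
for a heavy tail. Hence every Lipschitz function of a projection has nearly the right mean.
Linear functions give Theorem~\ref{thm:chow}, and the hinge loss gives Theorem~\ref{thm:ptf}.
There is no filtering loop, no stability condition on subsets of the sample, and no reconstruction
from Chow parameters.

\paragraph{LTFs.}
If the error of a hypothesis is a large multiple of $\eps$, only a small constant fraction of its
observed false negatives are corrupted. The true false negatives form a \emph{convex} set, so their
covariance is at most $I$, however thin or remote the set is. After projecting out the current normal,
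their mean has length at least $\sqrt{2/\pi}$ and points exactly towards the target.
A crude estimate of this mean is therefore enough for a Perceptron step.

\paragraph{Intersections of LTFs.}
Small Chow parameters in direction $v$ mean that $v\cdot x$ nearly attains equality in
Fact~\ref{fact:bl}. The deficit in that inequality is a positive semidefinite form, in which
$v\cdot x$ must then be nearly orthogonal to everything. One test polynomial turns this into a bound
on all the low-degree Hermite coefficients that involve $v$.

\subsection{Organization}

Section~\ref{sec:chow} analyzes the convex program and proves Theorem~\ref{thm:chow}.
Sections~\ref{sec:ptf}, \ref{sec:ltf} and~\ref{sec:int} treat PTFs, LTFs and intersections,
and can be read in any order.

\section{Robust Estimation of Low-Degree Chow Parameters}\label{sec:chow}

\subsection{Generic Algorithm}

For distributions $\mu,\nu$ on $\R^\ell$, let
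\[
\sigma(\mu)^2=\max_{|a|=1}\E_{z\sim\mu}[(a\cdot z)^2],\qquad
\dhs(\mu,\nu)=\sup_{\text{halfspaces }H}|\mu(H)-\nu(H)|\le\dtv(\mu,\nu).
\]

\begin{definition}
We call $\mu$ \emph{$(\eps,\tau)$-tame} if $\tau\ge\max\{1,\sigma(\mu)\}$ and, for all unit vectors $a$,
\begin{equation}\label{eq:tame}
\E_\mu[\min\{(a\cdot z)^2,\tau^2\}]\ge\sigma(\mu)^2-\eps\tau^2 .
\end{equation}
A distribution $P$ is \emph{$\eps$-good} for $\mu$ if, for some $T\ge1$, we have
$P(|z|>T)\le\eps$ and $\dhs(P,\mu)\le\eps/T^2$.
\end{definition}

Note that \eqref{eq:tame} is automatic when $\eps\tau^2\ge\sigma(\mu)^2$. This is the case used in
Section~\ref{sec:ltf}.

\algbox{\textbf{Algorithm} \texttt{Reweight}$(S,\eps)$\\[3pt]
Among the distributions $\nu$ on the multiset $S\subset\R^\ell$ that give each element mass at most
$1/((1-2\eps)|S|)$, return one that minimizes $\sigma(\nu)^2$ up to an additive $\eps$.}

The objective is the top eigenvalue of a matrix that is linear in $\nu$, so the algorithm runs in
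polynomial time.

\begin{proposition}\label{prop:main}
Let $\eps\le1/4$, let $\mu$ be $(\eps,\tau)$-tame, and let $P$ be $\eps$-good for $\mu$. Suppose that the
uniform distribution $P'$ on $S$ satisfies $\dtv(P,P')\le\eps$, and let $\nu=\mathtt{Reweight}(S,\eps)$.
Then for all $|a|\le1$ and all $1$-Lipschitz $\psi:\R\to\R$,
\[
|\E_\nu[\psi(a\cdot z)]-\E_\mu[\psi(a\cdot z)]|\le18\eps\tau .
\]
In particular, $|\E_\nu[z]-\E_\mu[z]|\le18\eps\tau$.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma(\mu)$. By rescaling $\psi$, it suffices to consider unit vectors $a$.
Let $\rho$ be the restriction of the measure $\min\{P,P'\}$ to $\{|z|\le T\}$. Its mass is at least
$1-2\eps$, so its normalization is feasible. Since $\rho\le P$ and $\{(a\cdot z)^2>t\}$ is a disjoint
union of two halfspaces,
\[
\int(a\cdot z)^2\,d\rho\le\int_0^{T^2}P\big((a\cdot z)^2>t\big)\,dt\le\sigma^2+2\eps .
\]
Hence $\sigma(\nu)^2\le(\sigma^2+2\eps)/(1-2\eps)+\eps\le\sigma^2+9\eps\tau^2$.
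Feasibility gives $\nu-P'\le2\eps\nu$, so $\dtv(\nu,P')\le2\eps$ and $\dhs(\nu,\mu)\le4\eps$.

Let $U$ and $V$ denote $a\cdot z$ under $\mu$ and $\nu$ respectively. Integrating tail probabilities
as above,
\[
\E[\min\{V^2,\tau^2\}]\ge\E[\min\{U^2,\tau^2\}]-8\eps\tau^2\ge\sigma^2-9\eps\tau^2 .
\]
Thus $\E[(V^2-\tau^2)_+]\le18\eps\tau^2$, while $\E[(U^2-\tau^2)_+]\le\eps\tau^2$ by~\eqref{eq:tame}.
Splitting the next integral at $\pm\tau$ and using $(|t|-\tau)_+\le(t^2-\tau^2)_+/(2\tau)$, we get
\begin{align*}
|\E[\psi(U)]-\E[\psi(V)]|&\le\int_\R\big|\Pr[U>t]-\Pr[V>t]\big|\,dt\\
&\le8\eps\tau+\E[(|U|-\tau)_+]+\E[(|V|-\tau)_+]\le18\eps\tau .\qedhere
\end{align*}
\end{proof}

\subsection{Application to Gaussian, Boolean and Log-Concave Distributions}\label{ssec:apply}

\begin{proof}[Proof of Theorem~\ref{thm:chow}]
Replace each label $y\in[-1,1]$ by an independent random sign with mean $y$. In the analysis, do the same
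for the examples that the adversary removed. The input is now an $\eps$-corruption of independent copies
of $(X,Y)$, where $X\sim D$, $Y\in\{\pm1\}$ and $\E[Y\mid X]=f(X)$.

From the moments of $D$, compute an orthonormal basis $b=(b_1,\dots,b_\ell)$ of the polynomials of degree at
most $d$ in $L^2(D)$, where $\ell\le(n+1)^d$. Map each example $(x,y)$ to $z=y\,b(x)$.
Let $S$ be the image of the input, $P$ the empirical distribution of the image of the clean sample,
and $\mu$ the law of $Y b(X)$. For $|a|=1$ the polynomial $p=a\cdot b$ is normalized and
$|a\cdot z|=|p(x)|$, so $\sigma(\mu)=1$.

Put $q=\ln(2/\eps)\ge2$ and $\tau=e(Cq)^{\kappa d}$. Fact~\ref{fact:poly}(i) gives
$\E[|p/\tau|^q]\le\eps/2$. Therefore $\E[(p^2-\tau^2)_+]\le\tau^2\E[|p/\tau|^q]\le\eps\tau^2$,
and $\mu$ is $(\eps,\tau)$-tame. Put $T=\sqrt\ell\,\tau$. By convexity,
$(|b|/T)^q\le\frac1\ell\sum_i|b_i/\tau|^q$, so $\mu(|z|>T)\le\eps/2$. By Fact~\ref{fact:vc},
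applied to halfspaces and to the set $\{|z|>T\}$, a sample of size $O(\ell T^4/\eps^2)=O(\ell^3\tau^4/\eps^2)$
makes $P$ $\eps$-good with probability $9/10$.

Let $\nu=\mathtt{Reweight}(S,\eps)$ and output $L(a\cdot b)=a\cdot\E_\nu[z]$.
Since $\E_D[f\,(a\cdot b)]=a\cdot\E_\mu[z]$, Proposition~\ref{prop:main} bounds the error by $18\eps\tau$.
\end{proof}

\begin{remark}
The same proof gives the version for general distributions in~\cite[Proposition 2.2]{DKS18}.
There one has a tail bound $\Pr[|p|\ge t]\le Q(t)$ for normalized $p$, numbers
$\delta\ge\int_0^\infty t\min\{\eps,Q(t)\}\,dt$ and $T\ge1$ with $Q(T/(2\sqrt\ell))\le\eps/(10\ell)$, and a
matrix $\Sigma$ within spectral factors $1\pm\lambda$ of $\E[mm^{\top}]$. Here $m$ is the vector of the $\ell$
monomials and $\lambda\le1/2$. Take $b=\Sigma^{-1/2}m$, working in the range of $\Sigma$.
Then $\|a\cdot b\|_2^2\in[1-\lambda,1+2\lambda]$ for unit $a$, and a union bound over coordinates gives
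$\mu(|z|>T)\le\eps/10$. If $p$ is normalized and $s^2>2\delta/\eps$, the bound on the integral forces
$\Pr[|p|\ge s]\le\eps$, and hence $\E[(p^2-s^2)_+]\le2\delta$. So $\mu$ is $(\eps,\tau)$-tame for
$\tau^2=C(1+(\delta+\lambda)/\eps)$. The error is $O(\sqrt{\eps(\eps+\delta+\lambda)})$ with
$O(\ell T^4/\eps^2)$ samples.
\end{remark}

\section{Robust Learning of Polynomial Threshold Functions}\label{sec:ptf}

In this section we minimize the hinge loss on the reweighted sample.

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
Take $b,\mu,\nu,\tau$ from Section~\ref{ssec:apply}, and put $\xi=18\eps\tau$ and $s=\xi^{d/(d+1)}$.
Find $a$ that minimizes the convex function $\E_\nu[(s-a\cdot z)_+]$ on the unit ball, up to an additive
$\xi$. Output $h=\sign(a\cdot b)$.

Write $f=\sign(a^*\cdot b)$ almost everywhere, with $|a^*|=1$. Under $\mu$ we have
$a^*\cdot z=|a^*\cdot b(x)|$, and $a\cdot z\le0$ whenever $h(x)\ne f(x)$.
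Applying Proposition~\ref{prop:main} to $a$ and to $a^*$, and then Fact~\ref{fact:poly}(ii), gives
\[
s\Pr[h\ne f]\le\E_\mu[(s-a\cdot z)_+]\le\E_\mu[(s-a^*\cdot z)_+]+3\xi\le s\cdot Cds^{1/d}+3\xi .
\]
Thus the error is $O(d\,\xi^{1/(d+1)})=O(d\,\eps^{1/(d+1)}\log(1/\eps))$.
\end{proof}

\section{Optimally Robust Learning of Gaussian LTFs}\label{sec:ltf}

In this section we prove Theorem~\ref{thm:ltf}, with $N=O(n^3/\eps^4)$ samples.
For a unit vector $v$, let $\pi_v$ be the orthogonal projection onto $v^\perp$.
We first describe the false negatives of a hypothesis that has the correct threshold.

\begin{lemma}\label{lem:wedge}
Let $\theta\ge0$ and $u=av+bw$, where $u,v,w$ are unit vectors, $w\perp v$, $a\ge0$ and $b>0$.
Let $\mu$ be the law of $\pi_vG$ conditioned on $G\in R=\{x:u\cdot x\ge\theta>v\cdot x\}$.
Then $\mu$ has mean $Mw$ for some $M\ge\sqrt{2/\pi}$, and $\sigma(\mu)\le2M$.
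\end{lemma}

\begin{proof}
The conditioning does not affect the directions orthogonal to $v$ and $w$, so the mean has the form $Mw$.
Given $v\cdot G=t<\theta$, the variable $w\cdot G$ is a standard Gaussian conditioned to be at least
$(\theta-at)/b\ge0$. Its mean is therefore at least $\E[G_1\mid G_1\ge0]=\sqrt{2/\pi}$.
Since $R$ is convex, Fact~\ref{fact:bl} shows that $\mu$ has variance at most $1$ in every direction.
So $\sigma(\mu)^2\le1+M^2\le4M^2$.
\end{proof}

Fix the constants $\eta=10^{-4}$ and $K=4/\eta$. We have not optimized them.

\algbox{\textbf{Algorithm} \texttt{Robust-Perceptron}
\begin{enumerate}[itemsep=1pt]
\item Negating all labels (and the output) if necessary, assume that the fraction $q$ of positive labels is
at most $1/2$. If $q=0$, return the constant $-1$. Otherwise define $\theta\ge0$ by $\Pr[G_1\ge\theta]=q$.
\item Starting from $v=e_1$, and again from $v=-e_1$, repeat the following $1+\lfloor\eps^{-2}\rfloor$ times:
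\begin{enumerate}[itemsep=1pt]
\item Let $A'$ be the multiset of positively labeled input points $x$ with $v\cdot x<\theta$.
\item If $|A'|\le K\eps N$, return $\sign(v\cdot x-\theta)$.
\item Let $g$ be the mean of $\mathtt{Reweight}(\pi_vA',\eta)$. If $g\ne0$, set
$v\leftarrow\sqrt{1-\eps^2}\,v+\eps\,g/|g|$.
\end{enumerate}
\end{enumerate}}

Since $g\perp v$, the vector $v$ always has unit length.

\begin{proof}[Proof of Theorem~\ref{thm:ltf}]
Let $\hat\gamma$ be the empirical distribution of the clean points. Put $T^2=2n/\eps$, so that
$\gamma(|x|>T)\le\eps/2$. By Fact~\ref{fact:vc}, with probability $9/10$,
\begin{equation}\label{eq:vc}
\hat\gamma(|x|>T)\le\eps,\quad\text{and}\quad|\hat\gamma(E)-\gamma(E)|\le\eps/T^2
\ \text{ for every intersection $E$ of three halfspaces.}
\end{equation}
The rest of the argument is deterministic, so the same sample can be used in every round.

The positive set of $f$ is a halfspace with some inward unit normal $u$, and its Gaussian measure is within
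$2\eps$ of $q$. This settles the case $q=0$. Otherwise, this set and $H=\{u\cdot x\ge\theta\}$ are nested.
They differ on a set of $\gamma$-measure at most $2\eps$ and $\hat\gamma$-measure at most $3\eps$.
So it suffices to learn $H$, and the input is a $4\eps$-corruption of the clean points labeled by $H$.

Consider any round. Let $R=\{u\cdot x\ge\theta>v\cdot x\}$, and let $A$ be the multiset of clean points in $R$.
Then $A'$ arises from $A$ by at most $4\eps N$ deletions and $4\eps N$ insertions, so $|A'|/N$ is within
$5\eps$ of $\gamma(R)$. The halfspaces $H$ and $\{v\cdot x\ge\theta\}$ have equal measure, so they differ on
a set of measure exactly $2\gamma(R)$. Hence any hypothesis that is returned has error $O(\eps)$.

It remains to show that the algorithm returns. We claim that a round that begins with $u\cdot v\ge0$ and does
not return increases $u\cdot v$ by at least $\eps^2$. This suffices, because one of the two starting vectors
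has $u\cdot v\ge0$, and $u\cdot v$ cannot exceed $1$.

In such a round $|A'|>K\eps N$, so $|A|\ge(K-4)\eps N$ and $\gamma(R)\ge(K-5)\eps$. In particular
$u\ne v$. Take $a,b,w,\mu,M$ as in Lemma~\ref{lem:wedge}, and let $P$ and $P'$ be uniform on $\pi_vA$ and
$\pi_vA'$. By~\eqref{eq:vc} and the relation between $A$ and $A'$,
\[
P(|z|>T)\le\frac{\eps N}{|A|}\le\eta,\qquad
\dhs(P,\mu)\le\frac{2\eps/T^2}{\gamma(R)}\le\frac{\eta}{T^2},\qquad
\dtv(P,P')\le\frac{4\eps N}{\max\{|A|,|A'|\}}\le\eta .
\]
Since $\sigma(\mu)\le2M$, the distribution $\mu$ is $(\eta,2M/\sqrt\eta)$-tame. Proposition~\ref{prop:main}
gives $|g-Mw|\le36\sqrt\eta\,M<M/2$. So $g$ is nonzero and makes an angle of less than $30^\circ$ with $w$.
By Lemma~\ref{lem:angle}, $2\gamma(R)\le|u-v|=\sqrt{2-2a}\le\sqrt2\,b$, and hence $b\ge4\eps$.
The new value of $u\cdot v$ is therefore
\[
\sqrt{1-\eps^2}\,a+\eps b\,\frac{w\cdot g}{|g|}\ \ge\ a-\eps^2+\frac{\eps b}{2}\ \ge\ a+\eps^2 .\qedhere
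\]
\end{proof}

\section{Robust Learning of Intersections of Gaussian LTFs}\label{sec:int}

In this section labels take values in $\{0,1\}$, and expectations are over $x\sim\gamma$.
The algorithm rests on the following detailed version of Theorem~\ref{thm:structure}, proved in
Section~\ref{ssec:structure}.

\begin{proposition}\label{prop:structure}
Let $f$ indicate an intersection of $k$ halfspaces, and let $\delta>0$. Let $W$ be an $r$-dimensional
subspace in which every unit vector $v$ satisfies
\begin{equation}\label{eq:small}
|\E[f(x)\,v\cdot x]|\le\delta\qquad\text{and}\qquad\E[f(x)(1-(v\cdot x)^2)]\le\delta .
\end{equation}
If $G'$ is $G$ with its $W$-component resampled, then $\Pr[f(G)\ne f(G')]\le8(k^2r\delta)^{1/3}$.
\end{proposition}

Theorem~\ref{thm:structure} follows by taking $r=1$. Indeed, its hypothesis for $p(t)=t$ and
$p(t)=(1-t^2)/\sqrt2$ gives~\eqref{eq:small} with $\sqrt2\,\delta$ in place of $\delta$.

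\subsection{Proof of Theorem~\ref{thm:int}}

Let $c=\E[f(x)x]$ and $B=\E[f(x)(I-xx^{\top})]$. We follow the scheme of~\cite{Vem10,DKS18}.
\begin{enumerate}
\item Use Theorem~\ref{thm:chow} with $d=2$ to find $\hat c$ and a symmetric $\hat B$ with
$|\hat c-c|\le\xi$ and $\|\hat B-B\|_{\mathrm{op}}\le\xi$, where $\xi=O(\eps\log(1/\eps))$.
\item Let $V$ be the span of $\hat c$ and the top $k$ eigenvectors of $\hat B$. (If $n\le k$, let $V=\R^n$.)
\item List the intersections of $k$ halfspaces whose normals lie in an $(\eps/k)$-net of the unit sphere
of $V$ and whose individual Gaussian measures are multiples of $\eps/k$. Return one that makes the fewest
mistakes on the input.
\end{enumerate}
The list has size $(k/\eps)^{O(k^2)}$. Once the input is projected onto $V$, Step~3 takes time
$N(k/\eps)^{O(k^2)}\le N^2+(k/\eps)^{O(k^2)}$.

Let $U$ be the span of the $k$ normals of $f$. If $v\perp U$, then $v\cdot x$ is independent of the pair
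consisting of $f(x)$ and the part of $x$ orthogonal to $v$, so $Bv=0$. Thus $B$ has rank at most $k$, and the
$(k+1)$-st largest eigenvalue of $\hat B$ is at most $\xi$. Every unit $v\perp V$ therefore has
$|v\cdot c|\le\xi$ and $v^{\top}Bv\le2\xi$.

Let $W$ be the projection of $U$ onto $V^\perp$. Then $\dim W\le k$, and $f$ depends only on the components
$x_V$ and $x_W$ of $x$. Apply Proposition~\ref{prop:structure} with $\delta=2\xi$, and fix the best value $z$
of the resampled component. We find that $f$ differs from $x\mapsto f(x_V+z)$ with probability at most
$8k(2\xi)^{1/3}$. The latter function is an intersection of $k$ halfspaces with normals in $V$. By
Lemma~\ref{lem:angle}, it is within $2\eps$ of a member of the list.

Finally, by Fact~\ref{fact:vc}, $\poly(n,k,1/\eps)$ samples ensure that every intersection of $k$ halfspaces
in $\R^n$ errs on a fraction of the input within $2\eps$ of its true error. So the output has error at most
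$8k(2\xi)^{1/3}+6\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:structure}}\label{ssec:structure}

Rotate so that $W$ is spanned by $e_1,\dots,e_r$. Expand $f=\sum_\alpha\hat f(\alpha)h_\alpha$ in the
orthonormal Hermite basis, and write $|\alpha|=\sum_i\alpha_i$. For $t>0$ let
$G^{(t)}=e^{-t}G+\sqrt{1-e^{-2t}}\,Z$, where $Z$ is an independent copy of $G$.
We use three standard identities (see~\cite[Chapter 11]{OD14}):
\[
(x_i-\partial_i)h_{\alpha-e_i}=\sqrt{\alpha_i}\,h_\alpha,\qquad
\E[|\nabla\phi|^2]=\sum_\alpha|\alpha|\hat\phi(\alpha)^2,\qquad
\E[f(G)f(G^{(t)})]=\sum_\alpha e^{-t|\alpha|}\hat f(\alpha)^2 .
\]
The main step holds for every convex set.

\begin{lemma}\label{lem:hermite}
If $f$ indicates a convex set and $v=e_i$ satisfies~\eqref{eq:small}, then
$\displaystyle\sum_{\alpha\ne0}\frac{\alpha_i}{|\alpha|}\hat f(\alpha)^2\le3\delta$.
\end{lemma}

\begin{proof}
Let $m=\E[f]=\sum_\alpha\hat f(\alpha)^2$. If $m\le\delta$ there is nothing to prove. Otherwise
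$a=\E[fx_i]$ satisfies $a^2/m\le\delta$. Fact~\ref{fact:bl} says that the bilinear form
\[
Q(\phi,\psi)=\E[f\,\nabla\phi\cdot\nabla\psi]-\big(\E[f\phi\psi]-\E[f\phi]\,\E[f\psi]/m\big)
\]
is positive semidefinite on polynomials. We have $Q(x_i,x_i)=\E[f(1-x_i^2)]+a^2/m\le2\delta$.
Also $\E[f\phi]^2\le m\E[f\phi^2]$, which gives both $Q(\phi,\phi)\le\E[|\nabla\phi|^2]$ and
$|\E[f\phi]|\le\sqrt{m\E[\phi^2]}$. By Cauchy--Schwarz, first for $Q$ and then in $\R^2$,
\begin{align}
\E[f\,(x_i\phi-\partial_i\phi)]=-Q(x_i,\phi)+\frac am\E[f\phi]
&\le\sqrt{2\delta\,\E[|\nabla\phi|^2]}+\sqrt{\delta\,\E[\phi^2]}\notag\\
&\le\sqrt{3\delta\,\E[|\nabla\phi|^2+\phi^2]} .\label{eq:parts}
\end{align}
Fix an integer $J$. With sums over all $\alpha$ such that $\alpha_i\ge1$ and $|\alpha|\le J$, put
\[
\phi=\sum\frac{\sqrt{\alpha_i}}{|\alpha|}\hat f(\alpha)\,h_{\alpha-e_i},\qquad
s=\sum\frac{\alpha_i}{|\alpha|}\hat f(\alpha)^2 .
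\]
The first Hermite identity gives $\E[f\,(x_i\phi-\partial_i\phi)]=s$, and the second gives
$\E[|\nabla\phi|^2+\phi^2]=s$. So \eqref{eq:parts} reads $s\le\sqrt{3\delta s}$, that is, $s\le3\delta$.
Let $J\to\infty$.
\end{proof}

We now finish the proof of the proposition. For a unit vector $u$, the variables $u\cdot G$ and
$u\cdot G^{(t)}$ are the projections of $(G,Z)$ onto two unit vectors at distance
$\sqrt{2-2e^{-t}}\le\sqrt{2t}$. Lemma~\ref{lem:angle} and a union bound over the $k$ halfspaces give
\[
2\sum_\alpha(1-e^{-t|\alpha|})\hat f(\alpha)^2=\Pr[f(G)\ne f(G^{(t)})]\le k\sqrt{2t} .
\]
If $\alpha_1+\dots+\alpha_r\ge1$, then $e^{-t|\alpha|}\le(\alpha_1+\dots+\alpha_r)/(t|\alpha|)$.
Writing $1=(1-e^{-t|\alpha|})+e^{-t|\alpha|}$ and applying Lemma~\ref{lem:hermite} for $i=1,\dots,r$,
we obtain
\[
\Pr[f(G)\ne f(G')]=2\sum_{\alpha_1+\dots+\alpha_r\ge1}\hat f(\alpha)^2\le k\sqrt{2t}+\frac{6r\delta}{t} .
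\]
The case $r=0$ is trivial. Otherwise $t=(r\delta/k)^{2/3}$ gives the bound $8(k^2r\delta)^{1/3}$. \qed

\begin{thebibliography}{DKTZ22}

\bibitem[ABL17]{ABL17}
P.~Awasthi, M.~F. Balcan, and P.~M. Long.
The power of localization for efficiently learning linear separators with noise.
\emph{J. ACM}, 63(6), 2017.

\bibitem[BEK02]{BEK02}
N.~Bshouty, N.~Eiron, and E.~Kushilevitz.
PAC learning with nasty noise.
\emph{Theoret. Comput. Sci.}, 288(2):255--275, 2002.

\bibitem[BFKV98]{BFKV98}
A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala.
A polynomial-time algorithm for learning noisy linear threshold functions.
\emph{Algorithmica}, 22:35--52, 1998.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.}, 22:366--389, 1976.

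\bibitem[CF20]{CF20}
T.~A. Courtade and M.~Fathi.
Stability of the Bakry--\'Emery theorem on $\R^n$.
\emph{J. Funct. Anal.}, 279, 2020. arXiv:1807.09845.

\bibitem[CW01]{CW01}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.
\emph{Math. Res. Lett.}, 8(3):233--248, 2001.

\bibitem[DF17]{DF17}
G.~De~Philippis and A.~Figalli.
Rigidity and stability of Caffarelli's log-concave perturbation theorem.
\emph{Nonlinear Anal.}, 154, 2017. arXiv:1605.09702.

\bibitem[DIKZ25]{DIKZ25}
I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and N.~Zarifis.
Robust learning of multi-index models via iterative subspace approximation. 2025.

\bibitem[DIM26]{DIM26}
I.~Diakonikolas, G.~Iakovidis, and M.~Ma.
Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.

\bibitem[DK23]{DK23}
I.~Diakonikolas and D.~M. Kane.
\emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

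\bibitem[DKK$^+$16]{DKK16}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart.
Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

\bibitem[DKK$^+$24]{DKK24}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, S.~Liu, and N.~Zarifis.
Super non-singular decompositions of polynomials and their application to robustly learning
low-degree PTFs. arXiv:2404.00529, 2024.

\bibitem[DKM26]{DKM26}
I.~Diakonikolas, D.~M. Kane, and M.~Ma.
Robust learning of multi-index models under logconcave distributions via weak partial learners.
arXiv:2610.41961, 2026.

\bibitem[DKS18]{DKS18}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.
Statement numbers refer to arXiv:1707.01242.

\bibitem[DKTZ22]{DKTZ22}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning general halfspaces with adversarial label noise via online gradient descent.
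In \emph{ICML}, 2022.

\bibitem[DL01]{DL01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[DNS22]{DNS22}
A.~De, S.~Nadimpalli, and R.~A. Servedio.
Convex influences. In \emph{ITCS}, 2022. arXiv:2109.03107.

\bibitem[KLS09]{KLS09}
A.~Klivans, P.~Long, and R.~Servedio.
Learning halfspaces with malicious noise.
\emph{J. Mach. Learn. Res.}, 10:2715--2740, 2009.

\bibitem[KOS08]{KOS08}
A.~Klivans, R.~O'Donnell, and R.~Servedio.
Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem[KSTV25]{KSTV25}
A.~Klivans, K.~Stavropoulos, K.~Tian, and A.~Vasilyan.
The power of iterative filtering for supervised learning with (heavy) contamination.
arXiv:2505.20177, 2025.

\bibitem[O'D14]{OD14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PSBR20]{PSBR20}
A.~Prasad, A.~S. Suggala, S.~Balakrishnan, and P.~Ravikumar.
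Robust estimation via robust gradient estimation.
\emph{J. R. Stat. Soc. B}, 82(3), 2020.

\bibitem[Vem10]{Vem10}
S.~Vempala.
Learning convex concepts from Gaussian distributions with PCA. In \emph{FOCS}, 2010.

\bibitem[YZ17]{YZ17}
S.~Yan and C.~Zhang.
Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. In \emph{NIPS}, 2017.

\bibitem[Zhe26]{Zhe26}
Z.~Zheng.
Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

\bibitem[ZJS22]{ZJS22}
B.~Zhu, J.~Jiao, and J.~Steinhardt.
Generalized resilience and robust statistics.
\emph{Ann. Statist.}, 50(4), 2022.

\end{thebibliography}

\end{document}
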